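# Optimal query complexity of variational inference via multi-level Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference approximates a posterior by minimizing an objective whose gradient must usually be estimated by sampling. Fujisawa and Sato reduced the variance of this estimate with a multi-level Monte Carlo method and bounded the average squared gradient norm of its iterates. Their bound needs restrictive assumptions and does not say how many evaluations of the model are necessary.

We determine this number for the diagonal Gaussian family, up to logarithmic factors and jointly in all parameters. Suppose that the log-density on $\mathbb R^d$ has an $L$-Lipschitz gradient and that the initial objective gap is at most $\Delta$. Finding an $\varepsilon$-stationary point then takes
$$\widetilde\Theta\left(\frac{L(d+\Delta)}{\varepsilon^2}+\frac{L^{3/2}\Delta\sqrt d}{\varepsilon^3}\right)$$
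gradient evaluations, and $d$ times as many evaluations if only values are available. A restarted multi-level method attains the upper bound without convexity, bounded variance or a bounded domain. The lower bound holds for every randomized algorithm with exact access to the model, once the dimension is at least polylogarithmic in the other parameters.

# Chapter 1. Introduction

Section 1.1 poses the problem, Section 1.2 lists our results, and Section 1.3 gives the plan of the paper.

## 1.1 Monte Carlo Variational Inference

For most models the variational objective is an integral with no closed form. Monte Carlo variational inference (MCVI) estimates its gradient from samples, and its cost is the number of times it evaluates the model. Control variates, importance sampling, randomized quasi-Monte Carlo (RQMC) [2] and multi-level Monte Carlo (MLMC) [8] all aim to lower this cost.

The main convergence theorem for the MLMC method [8, Theorem 3.3] compares upper bounds for several estimators. We ask how small the cost can be made by any method, and how it must grow with the number of latent variables.

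## 1.2 Contribution of This Paper

- **Convergence (Theorem 3.1).** We bound the average squared gradient norm of a modified MLMC method, assuming only a smooth log-density and a finite initial gap. An occasional *collapse step* turns large gradient variance into a decrease of the objective. As a result, the leading term of the cost is proportional to $\Delta\sqrt d$.
- **Optimality (Theorem 3.2).** We prove a lower bound that matches in $d$, $L$, $\Delta$ and $\varepsilon$ simultaneously. In particular, no choice of sampling points or control variates removes the factor $\sqrt d$.
- **Values versus gradients (Theorem 3.2).** Methods that use only values of the log-density, such as score-function methods, need a further factor $d$. This is also tight.

## 1.3 Organization of This Paper

Chapter 2 reviews the setting and earlier work. Chapter 3 presents the algorithm and states all results. Chapter 4 contains the proofs, and Chapter 5 concludes.

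# Chapter 2. Background and Related Work

We fix the problem in Section 2.1, discuss the literature in Section 2.2, and collect conventions in Section 2.3.

## 2.1 Background

### 2.1.1 The Objective and the Reparameterized Gradient

Let $f(z)=-\log p(\mathbf x,z)$ for $z\in\mathbb R^d$. A diagonal Gaussian with parameter $\lambda=(m,s)\in\mathbb R^d\times(0,\infty)^d$ is the law of $z=m+s\odot\xi$, where $\xi\sim\mathcal N(0,I_d)$. Up to a constant, the negative evidence lower bound is
$$F(\lambda)=\mathcal E(\lambda)-\sum_i\log s_i,\qquad \mathcal E(\lambda)=\mathbb E f(m+s\odot\xi).$$
The reparameterized gradient $g_\lambda(\xi)=(\nabla f(z),\ \xi\odot\nabla f(z))$ has mean $\nabla\mathcal E(\lambda)$. We call $\lambda$ *$\varepsilon$-stationary* if $\|\nabla F(\lambda)\|\le\varepsilon$.

### 2.1.2 The Multi-level Estimator

The estimator of [8] treats iterations as levels:
$$\hat g_t=\hat g_{t-1}+\frac1{N_t}\sum_{i=1}^{N_t}\big[g_{\lambda_t}(\xi_{t,i})-g_{\lambda_{t-1}}(\xi_{t,i})\big].\tag{2.1}$$
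Theorem 3.3 of [8] bounds the step-size-weighted average of $\mathbb E\|\nabla F(\lambda_t)\|^2$ by an initial-gap term and a noise term with an unspecified constant. It assumes that $\nabla F$ is globally Lipschitz and that $z$ is bounded. Neither holds for the untruncated Gaussian family.

Its proof also treats $\hat g_t$ as unbiased given the past. However, the error of (2.1) is a martingale, so its conditional mean is the previous error and its second moment never decreases. We therefore restart the recursion, and we do not use that theorem.

### 2.1.3 Query Complexity

A *first-order query* at $z$ returns $(f(z),\nabla f(z))$ exactly. A *value query* returns $f(z)$. Algorithms may be randomized and adaptive, with unlimited computation between queries.

Fix $\lambda_0=(0,2L^{-1/2}\mathbf 1)$. Consider all $f$ with $L$-Lipschitz gradient, $\int e^{-f}<\infty$ and $F(\lambda_0)-\inf F\le\Delta$. Let $Q_1$ be the least number of first-order queries with which some algorithm returns an $\varepsilon$-stationary point with probability at least $2/3$ for every such $f$. Define $Q_0$ in the same way for value queries.

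## 2.2 Related Work

**Guarantees for MCVI.** Domke [4] proved that $\mathcal E$ inherits the smoothness of $f$ and proposed a proximal step for the entropy. Rates for log-concave targets appear in [5, 10]. The logarithmic mean-square smoothness of the diagonal estimator is due to Kim et al. [10], and we prove the version we need. For non-log-concave targets, Kim et al. [9] obtain the rate $\varepsilon^{-4}$ under a quadratic growth condition.

The closest lower bound is that of Park, Jang and Chen [12]. They show that full-covariance Gaussian inference on strongly log-concave targets needs a number of queries almost linear in the condition number, at fixed accuracy.

**Recursive estimators.** The recursion (2.1) is that of SARAH [11]. With restarts, it gives the rate $\varepsilon^{-3}$ under bounded variance and mean-square smoothness [6, 15]. This is optimal for abstract stochastic oracles [1]. In MCVI the variance can grow quadratically with the parameter, and for general oracles with such growth the optimal rate is $\varepsilon^{-4}$ [7]. Neither lower bound applies to MCVI, where the algorithm chooses its own sample points and receives exact answers.

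**Lower-bound techniques.** We use the zero-chain idea of Carmon et al. [3] and, as in [1], make each link expensive. Hierarchical chains in low dimension have been built for deterministic optimization [16, 17], and [16] also places matrix problems inside the links. Our use of a tensor-power random field was suggested by Vybíral's Schur-product method for integration [14]. The treatment of adaptive products with a Gaussian matrix follows the approach of [13]. The constructions needed here are proved in full.

**Table 2.1:** Bounds for stationary points without convexity.

| Work | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [8] | MCVI, bounded samples, smooth $F$ | no query bound | – |
| [9] | MCVI, quadratic growth | $\varepsilon^{-4}$ | – |
| [1, 6] | abstract oracle, bounded variance | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| [7] | abstract oracle, growing variance | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
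| This paper ($L=1$, up to logarithms) | MCVI, smooth $f$ | $(d+\Delta)\varepsilon^{-2}+\Delta\sqrt d\,\varepsilon^{-3}$ | the same |

## 2.3 Notation

Norms are Euclidean for vectors and operator norms for derivatives. The letter $C$ denotes absolute constants that may change from line to line.

Replacing $f$ by $f(\cdot/\sqrt L)$ and $\lambda$ by $\sqrt L\lambda$ preserves gaps and query counts, and turns $\varepsilon$ into $\varepsilon/\sqrt L$. **We therefore take $L=1$ except in the statement of Theorem 3.2.**

# Chapter 3. Restarted Multi-level Monte Carlo Variational Inference

Sections 3.1 and 3.2 describe the method. Section 3.3 states its guarantee and the matching lower bound.

## 3.1 Key Idea

The variance of a fresh gradient estimate is governed by
$$V(\lambda)=\mathbb E\|\nabla f(m+s\odot\xi)\|^2,$$
which has no uniform bound. Suppose that we draw one sample $z$ and replace $\lambda$ by $(z-\nabla f(z),\mathbf 1)$. This *collapse* gains $V(\lambda)/2$ in the objective and loses only about $d\log\|s\|_\infty$, mostly in entropy.

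We collapse with a small fixed probability before each restart. The expected gain pays for the variance of the next estimate, however large it is. The method thus behaves as if the variance were $\widetilde O(d)$, without having to estimate it.

## 3.2 Algorithm Derivation

Given any initial point $\lambda_0=(m_0,s_0)$ and a tolerance $\delta>0$, set
$$S=\max\{2,\ 2\|s_0\|_\infty,\ (4d/\delta)^2\},\qquad \kappa=d(1+\log S),\qquad \ell=4+4\log(8dS^4),$$
$$\tau=\lceil\sqrt\kappa/\delta\rceil,\qquad N_0=\lceil32\ell\tau^2\rceil,\qquad N_1=\lceil4\ell\tau\rceil,\qquad \zeta=\min\{1,\ \delta/(2\tau\sqrt\ell)\}.$$
To cover finite differences, we allow every evaluation of $\nabla f$ to have an error of norm at most $\zeta$.

**Algorithm 1.** Let $T$ be a multiple of the epoch length $\tau$. For $t=0,\dots,T-1$:

1. If $\tau$ divides $t$, let $\hat g_t$ be the average of $N_0$ fresh samples of $g_{\lambda_t}$. Otherwise use (2.1) with $N_1$ fresh samples.
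2. Write $(m^+,a)=\lambda_t-\hat g_t/2$. Put $s_i^+=\big(a_i+\sqrt{a_i^2+2}\big)/2$ and $\lambda_t^+=(m^+,s^+)$.
3. If $\tau$ divides $t+1$, collapse with probability $1$ when $\|s^+\|_\infty>S$, and with probability $1/\tau$ otherwise. To collapse, draw $z=m^++s^+\odot\xi$ and set $\lambda_{t+1}=(z-\nabla f(z),\mathbf 1)$.
4. If there was no collapse, set $\lambda_{t+1}=\lambda_t^+$.

Return $\lambda_t^+$ for a uniformly random $t$.

## 3.3 Theoretical Analysis

### 3.3.1 Assumptions

**Assumption 3.1** (Smoothness and Finite Gap)**.** *The gradient $\nabla f$ is $1$-Lipschitz, and $F(\lambda_0)-\inf F\le\Delta<\infty$.*

This is the only assumption in Sections 3.3.2 and 3.3.3.

### 3.3.2 Variance Analysis

**Lemma 3.1** (One-sample Moments)**.** *The gradient $\nabla\mathcal E$ is $1$-Lipschitz, and $\mathbb E\|g_\lambda(\xi)-g_{\lambda'}(\xi)\|^2\le\ell\|\lambda-\lambda'\|^2$ for all $\lambda,\lambda'$. If $\|s\|_\infty\le S$, then $\mathbb E\|g_\lambda(\xi)\|^2\le\ell\,(V(\lambda)+1)$.*

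**Lemma 3.2** (Collapse)**.** *If $\lambda'$ is obtained by collapsing $\lambda=(m,s)$, then*
$$\mathbb EF(\lambda')\le F(\lambda)-\tfrac12V(\lambda)+d(1+\log\|s\|_\infty),\qquad \mathbb EV(\lambda')\le8V(\lambda)+4d.$$

The proofs are in Sections 4.1 and 4.2.

### 3.3.3 Convergence Analysis

**Theorem 3.1** (Average Norm of the Gradient)**.** *Under Assumption 3.1, Algorithm 1 makes at most $C\ell\tau T$ gradient evaluations and satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\lambda_t^+)\|^2\le\frac{31\Delta}{T}+110\,\delta^2.$$

The proof is in Section 4.3.

### 3.3.4 Optimality Analysis

**Theorem 3.2** (Query Complexity)**.** *Let*
$$\Psi=\frac{L(d+\Delta)}{\varepsilon^2}+\frac{L^{3/2}\Delta\sqrt d}{\varepsilon^3},\qquad \Lambda=\log\Big(2+d+\frac{L(d+\Delta)}{\varepsilon^2}\Big).$$
*There are absolute constants $C,C_0$ such that, whenever $\varepsilon^2\le L\Delta/C_0$ and $d\ge C_0\Lambda^2$,*
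$$\frac{\Psi}{C\Lambda^{27}}\le Q_1\le C\Lambda^2\Psi,\qquad\quad \frac{d\,\Psi}{C\Lambda^{27}}\le Q_0\le C\Lambda^2d\,\Psi.$$
*The upper bounds hold for every $d\ge1$. The lower bounds hold even for infinitely differentiable $f$.*

The proof is in Section 4.7. The hard model hides about $\Delta/(\varepsilon\sqrt d)$ random directions, called *keys*, which must be found in order. Each key is masked by a random polynomial. The mask almost vanishes under Gaussian averaging, but it forces about $d/\varepsilon^2$ exact gradient queries per key. (These counts are for $L=1$ and $\varepsilon\le\sqrt d$.) The next three lemmas supply the ingredients.

**The mask.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $p,v\in\mathbb R^n$, put
$$\varphi(p)=\frac{(1,p)}{\sqrt{1+\|p\|^2}},\qquad x_v(p)=\frac{\langle v,p\rangle}{\sqrt{1+\|p\|^2}},\qquad \omega(p)=\psi\Big(\frac{9-\|p\|^2}5\Big).$$
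Thus $\omega=1$ for $\|p\|\le2$ and $\omega=0$ for $\|p\|\ge3$. For odd $k$, let $H(u)=\langle Z,u^{\otimes k}\rangle$ on $\mathbb R^{n+1}$, where the tensor $Z$ has independent standard normal entries. Put $N=\omega\cdot(H\circ\varphi)$.

**Lemma 3.3** (Averaging Removes the Mask)**.** *Let $B\ge1$ and $k\le100Bn$. With probability at least $1-2e^{-n}$, both of the following hold.*

*(a) $|N|$, $\|\nabla N\|$ and $\|\nabla^2N\|$ are everywhere at most $Ck^{5/2}\sqrt n$.*

*(b) For all $\mu\in\mathbb R^n$ and all $\sigma\in(0,\infty)^n$ with $\|\sigma\|\le1$ and $\sum_i\sigma_i^{-2}\le Bn^2$,*
$$|\mathbb E_\xi N(\mu+\sigma\odot\xi)|\le Ck^{5/2}\sqrt n\;e^{-k/(1600B)}.$$

**Lemma 3.4** (The Mask Hides a Key)**.** *Let $n\ge3000$ and $\gamma>0$. Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$ and independent of $H$, and set $Y=x_v+\gamma^{-1}H\circ\varphi$. Put*
$$A=\frac{n^2}{2^{12}\gamma^2w},$$
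*where $w=1$ for value queries and $w=n+1$ for first-order queries. Suppose that a procedure makes at most $A$ queries to $Y$ and then lists at most $e^{n/256}$ vectors in the unit ball. The probability that some listed $u$ has $\langle v,u\rangle\ge1/8$ is at most $1/8$.*

**The chain.** Let $M=2^K$, and let $v_1,\dots,v_M\in\mathbb R^n$ be unit vectors. Since $M$ may far exceed the dimension, coordinates have to be reused. We organize this with a binary tree.

A *block* of level $h\in\{0,\dots,K\}$ is a set $I=\{(i-1)2^h+1,\dots,i2^h\}\subseteq\{1,\dots,M\}$. Write $j_I=\max I$. The variables are a clock $t\in\mathbb R$ and *registers* $y_{h,a}\in\mathbb R^n$ for $0\le h\le K$ and $a\in\mathbb Z/8$. For the block above, define
$$p_I=2^{-h/2}y_{h,\,i\bmod8},\qquad x_I=x_{v_{j_I}}(p_I),$$
$$a_I=\psi(4x_I-1),\qquad b_I=\psi(8x_I-1),\qquad u_I=\omega(p_I)(1+x_I).$$
Let $\theta(t)=\int_{t-1}^t\psi$ and $t_I=(t-j_I)/|I|$, and put
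$$\theta_I=\theta(t_I),\qquad w_I=|I|\,(\theta_I-\theta_{\mathrm{parent}(I)}),\qquad \chi_I=\psi(t_I+1)\,\psi(6-t_I),$$
where $\theta_{\mathrm{parent}(I)}=0$ for the root. There are two kinds of *rules* $J\to I$.

- *Backward rules* are all pairs whose levels differ by at most one and which satisfy $j_I\le j_J$. They include $I\to I$.
- *Forward rules* are $\{j-1\}\to\{j\}$ for $1\le j\le M$, with the convention $b_{\{0\}}=\chi_{\{0\}}=1$.

With $U(t)=\int_0^t(2\psi(t'-1)-1)\,dt'$, define
$$G=U(t)+\frac c2\sum_{h,a}2^{-h/2}\|y_{h,a}\|^2-2\sum_Iw_Ia_I-16c\sum_{J\to I}|I|^{1/2}\chi_J\chi_I\,b_J\,u_I.\tag{3.1}$$

**Lemma 3.5** (The Chain)**.** *There is an absolute constant $c\in(0,1/4]$ for which the following hold.*

*(a) $G(0)=0$, $\|\nabla^2G\|\le C(K+1)$, and $G\ge|t|+\frac c2\sum_{h,a}2^{-h/2}\|y_{h,a}\|^2-CM$.*

*(b) At every point with $\|\nabla G\|\le c$, we have $x_{\{M\}}\ge1/2$.*

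Lemmas 3.3–3.5 are proved in Sections 4.4–4.6.

# Chapter 4. Proofs

Sections 4.1–4.3 treat the algorithm, and Sections 4.4–4.7 treat optimality.

## 4.1 Proof of Lemma 3.1

Let $z,z'$ be the samples for $\lambda,\lambda'$ with the same $\xi$. We have $\mathbb E\|a+b\odot\xi\|^2=\|(a,b)\|^2$, so
$$\langle\nabla\mathcal E(\lambda)-\nabla\mathcal E(\lambda'),(a,b)\rangle=\mathbb E\langle\nabla f(z)-\nabla f(z'),\,a+b\odot\xi\rangle\le\|\lambda-\lambda'\|\,\|(a,b)\|.$$
This is the first claim.

Put $W=1+\|\xi\|_\infty^2$ and $W_0=1+2\log(8dS^4)$, so that $\ell=2W_0+2$. Integrating the bound $\mathbb P(\|\xi\|_\infty^2>u)\le de^{-u/2}$ gives $\mathbb E(W-W_0)_+^2\le S^{-4}$. In particular $(\mathbb EW^2)^{1/2}\le\ell/2$.

Write $\lambda-\lambda'=(a,b)$. By Cauchy–Schwarz and $\mathbb E(a_i+b_i\xi_i)^4\le3(a_i^2+b_i^2)^2$,
$$\mathbb E\|g_\lambda-g_{\lambda'}\|^2\le\sum_i\mathbb E[W(a_i+b_i\xi_i)^2]\le\ell\|\lambda-\lambda'\|^2.$$

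Finally, if $\|s\|_\infty\le S$, then $X=\|\nabla f(z)\|$ is an $S$-Lipschitz function of $\xi$. Gaussian concentration gives $\mathbb E(X-\mathbb EX)^4\le16S^4$, so $(\mathbb EX^4)^{1/2}\le2V+8S^2$. Hence
$$\mathbb E\|g_\lambda\|^2\le\mathbb E[WX^2]\le W_0V+S^{-2}(2V+8S^2)\le\ell(V+1).\qquad\square$$

## 4.2 Proof of Lemma 3.2

The new mean is $m'=z-\nabla f(z)+e$, where $\|e\|\le\zeta\le1$. Smoothness gives
$$f(m')\le f(z)-\tfrac12\|\nabla f(z)\|^2+\tfrac12\|e\|^2,\qquad F(m',\mathbf 1)\le f(m')+d/2.$$
Since $\mathbb Ef(z)=F(\lambda)+\sum_i\log s_i$, the first claim follows.

For a fresh $\xi'$, we have $\|\nabla f(m'+\xi')\|\le2\|\nabla f(z)\|+\|\xi'+e\|$. Squaring and averaging gives $\mathbb EV(\lambda')\le8V(\lambda)+2(d+1)$. $\square$

## 4.3 Proof of Theorem 3.1

An epoch uses at most $N_0+2\tau N_1+1\le C\ell\tau^2$ evaluations, which gives the stated cost. All expectations below are finite because $\nabla f$ grows at most linearly.

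Put $D_t=\lambda_t^+-\lambda_t$ and $e_t=\hat g_t-\nabla\mathcal E(\lambda_t)$. Let $\mu_i$ be the last point $\lambda_t^+$ of epoch $i$, and let $\Gamma_i=\mathbb E[V(\mu_i)\mathbb 1\{\mu_i\text{ is collapsed}\}]$. Define
$$\mathsf D=\sum_t\mathbb E\|D_t\|^2,\qquad \mathsf E=\sum_t\mathbb E\|e_t\|^2,\qquad \Gamma=\sum_i\Gamma_i.$$

**One step.** Let $h(\lambda)=-\sum_i\log s_i$. Step 2 of the algorithm solves $\nabla h(\lambda_t^+)+\hat g_t+2D_t=0$. Since $h$ is convex and $\nabla\mathcal E$ is $1$-Lipschitz,
$$F(\lambda_t^+)-F(\lambda_t)\le-\langle e_t,D_t\rangle-\tfrac32\|D_t\|^2\le\tfrac12\|e_t\|^2-\|D_t\|^2,\tag{4.1}$$
$$\|\nabla F(\lambda_t^+)\|^2\le(3\|D_t\|+\|e_t\|)^2\le12\|D_t\|^2+4\|e_t\|^2.\tag{4.2}$$

**Estimation error.** The evaluation errors contribute to $e_t$ a vector whose root-mean-square norm is at most $2\tau\sqrt\ell\,\zeta\le\delta$. The rest of $e_t$ is a martingale within each epoch.

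Every epoch starts with $\|s\|_\infty\le S$. Let $V_i$ be the expectation of $V$ at the start of epoch $i$. Summing over that epoch, Lemma 3.1 gives
$$\sum_t\mathbb E\|e_t\|^2\le2\tau\delta^2+\frac{2\tau\ell(V_i+1)}{N_0}+\frac{2\tau\ell}{N_1}\sum_t\mathbb E\|D_t\|^2\le2\tau\delta^2+\frac{V_i+1}{16\tau}+\frac12\sum_t\mathbb E\|D_t\|^2.$$

Lemma 3.2 at $\lambda_0$, together with $F\ge\inf F$, gives $V_0\le2\Delta+2\kappa$. A collapse has conditional probability at least $1/\tau$, so the same lemma gives
$$V_{i+1}\le(\tau-1)\Gamma_i+8\Gamma_i+4d\le8\tau\Gamma_i+4d.$$
Summing over epochs and using $1\le d\le\kappa\le\tau^2\delta^2$, we obtain
$$\mathsf E\le\tfrac18\Delta+\tfrac12\Gamma+\tfrac12\mathsf D+3T\delta^2.\tag{4.3}$$

**Cost of the collapses.** We bound the sum of the terms $d(1+\log\|s\|_\infty)$ from Lemma 3.2.

A collapse with $\|s\|_\infty\le S$ costs at most $\kappa$. The expected number of these is at most $T/\tau^2$, so their expected cost is at most $T\delta^2$.

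A collapse with $\|s\|_\infty>S$ costs at most $\kappa\|s\|_\infty/S$, since $(1+\log u)/u$ decreases for $u\ge1$. All scales were at most $S/2$ after the previous collapse, or at the start. The steps taken since then therefore have total length at least $\|s\|_\infty/2$. Because $2\kappa/S\le4d/\sqrt S\le\delta$, these collapses together cost at most
$$\delta\sum_t\|D_t\|\le\tfrac14\sum_t\|D_t\|^2+T\delta^2.$$

**Conclusion.** Telescoping (4.1) and Lemma 3.2 gives
$$\tfrac34\mathsf D+\tfrac12\Gamma\le\Delta+\tfrac12\mathsf E+2T\delta^2.$$
With (4.3), this yields $\frac12\mathsf D+\frac14\Gamma\le\frac{17}{16}\Delta+\frac72T\delta^2$. By (4.2) and (4.3),
$$\sum_t\mathbb E\|\nabla F(\lambda_t^+)\|^2\le14\mathsf D+2\Gamma+\tfrac12\Delta+12T\delta^2\le31\Delta+110\,T\delta^2.\qquad\square$$

## 4.4 Proof of Lemma 3.3

**(a)** For unit vectors $u,u'$,
$$\mathbb E(H(u)-H(u'))^2=2-2\langle u,u'\rangle^k\le k\|u-u'\|^2.$$
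The Sudakov–Fernique inequality gives $\mathbb E\sup_{\|u\|=1}H(u)\le\sqrt{k(n+1)}$. The field is odd and has unit variance. By Gaussian concentration, $\sup_{\|u\|=1}|H|\le C\sqrt{kn}$ with probability at least $1-e^{-n}$.

By Banach's theorem, a homogeneous polynomial on a Euclidean space has the same norm as its symmetric multilinear form. Hence $\|\nabla^jH\|\le Ck^j\sqrt{kn}$ on the unit ball for $j\le2$. The first two derivatives of $\varphi$ and $\omega$ are bounded by absolute constants, so (a) follows.

**(b)** Put $\rho=e^{-k/(1600B)}$. For $\|p\|,\|p'\|\le3$,
$$1-\langle\varphi(p),\varphi(p')\rangle^2=\frac{\|p-p'\|^2+\|p\|^2\|p'\|^2-\langle p,p'\rangle^2}{(1+\|p\|^2)(1+\|p'\|^2)}\ge\frac{\|p-p'\|^2}{100}.$$
Fix an admissible pair $(\mu,\sigma)$, and let $p,p'$ be independent copies of $\mu+\sigma\odot\xi$. The variable $\mathbb E_\xi N(\mu+\sigma\odot\xi)$ is a centered Gaussian with variance
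$$\mathbb E\big[\omega(p)\omega(p')\langle\varphi(p),\varphi(p')\rangle^k\big]\le\mathbb Ee^{-k\|p-p'\|^2/200}=\prod_i(1+k\sigma_i^2/50)^{-1/2}.$$
At least $n/2$ coordinates have $\sigma_i^2\ge1/(2Bn)$. The variance is therefore at most $(1+k/(100Bn))^{-n/4}\le\rho^2$.

The admissible pairs with $\|\mu\|\le3+1/\rho$ contain a $\rho$-net of size at most $(C/\rho^2)^{2n}\le e^{Cnk}$. With probability at least $1-e^{-n}$, all averages on the net have absolute value at most $C\rho\sqrt{nk}$. The average is Lipschitz in $(\mu,\sigma)$ with constant $\sup\|\nabla N\|$, so (a) gives the claim between net points.

If $\|\mu\|>3+1/\rho$, Markov's inequality gives $\mathbb P(\|p\|\le3)\le\rho$. The average then has absolute value at most $\rho\sup|N|$. $\square$

## 4.5 Proof of Lemma 3.4

We may fix the procedure's internal randomness.

**Reduction to matrix–vector products.** Write $k=2D+1$, and view $Z$ as a matrix from $(\mathbb R^{n+1})^{\otimes(D+1)}$ to $(\mathbb R^{n+1})^{\otimes D}$. Decompose a vector in its domain as $u=\sum_{i=0}^nu^{(i)}\otimes\mathbf e_i$. Define
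$$Z_vu=Zu+\gamma\sum_{i=1}^nv_iu^{(i)}.$$
Since $\|\varphi\|=1$, we have $\gamma Y=\langle\varphi^{\otimes D},Z_v\varphi^{\otimes(D+1)}\rangle$. A value of $Y$ is thus determined by one product with $Z_v$. Its gradient needs only the $n$ further products with $\partial_i(\varphi^{\otimes(D+1)})$.

It therefore suffices to consider at most $wA$ adaptive products $Z_vu_t$. By Gram–Schmidt, we may assume that the nonzero $u_t$ are orthonormal.

**Information.** Given $v$ and the earlier answers, the restriction of $Z$ to the orthogonal complement of the earlier queries is still standard Gaussian. This follows by induction from rotation invariance. The answer to a nonzero $u_t$ hence has conditional law $\mathcal N(\gamma\sum_iv_iu_t^{(i)},I)$.

Let $P_v$ be the law of the transcript $\mathcal T$ given $v$, and let $v^i$ be $v$ with its $i$-th sign flipped. By the chain rule,
$$\sum_{i=1}^n\mathrm{KL}(P_v\|P_{v^i})=\frac{2\gamma^2}n\,\mathbb E_v\sum_t\sum_{i=1}^n\|u_t^{(i)}\|^2\le\frac{2\gamma^2wA}n.$$
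The coordinates of $v$ are independent, and relative entropy is convex. Therefore
$$I(v;\mathcal T)\le\sum_iI(v_i;\mathcal T\mid v_{-i})\le\frac12\sum_i\mathbb E\,\mathrm{KL}(P_v\|P_{v^i})\le\frac n{2^{12}}.$$

**Conclusion.** If the list were independent of $v$, Hoeffding's inequality would bound its success probability by $e^{n/256}e^{-n/128}=e^{-n/256}$. By data processing, the true success probability $\pi$ satisfies $\pi n/256-\log2\le n/2^{12}$. Since $n\ge3000$, this gives $\pi\le1/8$. $\square$

## 4.6 Proof of Lemma 3.5

Call $I$ *live* if $0\le t_I\le5$, in which case $\chi_I=1$. The function $\chi_I$ vanishes unless $-1<t_I<6$.

The function $\theta$ rises from $0$ to $1$ on $[0,2]$. The parent $I'$ of $I$ has $|I'|=2|I|$ and $j_I\le j_{I'}\le j_I+|I|$. It follows that $w_I\ge0$ and that, except for the root, $w_I$ vanishes unless $I$ is live.

For distinct blocks sharing a register, the values $t_I$ differ by at least $8$. So when $I$ is live, no other block using its register contributes to (3.1). Also, only a bounded number of terms per level contribute near any $t$.

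**(a)** The identity $G(0)=0$ is immediate. The lower bound on $G$ follows from three facts: $U\ge|t|-4$; $\sum_Iw_I=\sum_j\theta(t-j)\le M$; and the last sum in (3.1) is at most $C\sqrt M$.

For $j\le2$, the $j$-th derivatives of $a_I,b_I,u_I,\chi_I$ and $w_I/|I|$ have norm at most $C|I|^{-j/2}$. Each term of (3.1) therefore has a Hessian of norm at most $C$. Summing over levels gives the Hessian bound.

**(b)** The $t$-derivative of the last term in (3.1) has absolute value at most $Cc\sum_h2^{-h/2}$. Choose $c\le1/4$ so that this is at most $1/2$. Fix a point with $\|\nabla G\|\le c$. Then
$$\Big|U'(t)-2\sum_Iw_I'(t)\,a_I\Big|<1.\tag{4.4}$$

*Claim. If $I$ is live and some rule $J\to I$ has $\chi_Jb_J=1$, then $x_I\ge1/2$.*

Write $p=p_I$, $x=x_I$, $v=v_{j_I}$ and $\varrho=\sqrt{1+\|p\|^2}$. The functions $a_I,b_I$ are nondecreasing in $x$, all their cofactors in the two sums are nonnegative, and $\omega$ is radially nonincreasing. Hence the gradient of $G$ in the register of $I$ has the form
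$$c\,(\beta p-\mu\nabla x_v(p)),\qquad \beta\ge1,\quad\mu\ge0.$$
If $\|p\|<2$, then $\beta=1$, and the rule $J\to I$ gives $\mu\ge16$.

Put $\nu=\mu/\beta$, so that $\|p-\nu\nabla x_v(p)\|\le1$. Since $\nabla x_v(p)=v/\varrho-xp/\varrho^2$, inner products with $v$ and with $p$ give
$$|x\varrho-\nu(1-x^2)/\varrho|\le1,\qquad \|p\|^2-\nu x/\varrho^2\le\|p\|.$$
Suppose that $x<1/2$. The first inequality gives $x\varrho\ge-1$. Since $\varrho^2\ge1+(x\varrho)^2$, this implies $x^2\le1/2$. The first inequality now gives $\nu\le3\varrho^2$, and the second gives $\|p\|^2\le\|p\|+3/2$. Thus $\|p\|<2$, and $16\le\nu\le3\varrho^2<15$. This contradiction proves the claim.

Call a live block *open* if $a_I>0$, which implies $b_I=1$. The claim has three consequences.

- An open block has $x_I\ge1/2$ and $a_I=1$, by the rule $I\to I$.
- If $J$ is open, $I$ is live and $J\to I$, then $I$ is open.
- The block $\{1\}$ is open whenever it is live.

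Write $I^\pm$ for the children of $I$. Regrouping gives
$$\sum_Iw_I'a_I=\sum_{j=1}^M\theta'(t-j)\,a_{\{j\}}+\sum_{|I|\ge2}\theta'(t_I)\Big(a_I-\frac{a_{I^-}+a_{I^+}}2\Big).\tag{4.5}$$
If $\theta'(t_I)>0$, then $I$ and both its children are live, and $I\to I^\pm$. Every term of the second sum is therefore nonpositive.

Call $\{j\}$ *current* if $1\le j\le M$ and $j\in\{\lfloor t\rfloor-1,\lfloor t\rfloor\}$. Current blocks are live, and only they contribute to the first sum. Adjacent singletons are joined by rules in both directions, so either all current blocks are open or none is. We exclude three cases.

1. Suppose that $t<1$. Then (4.5) is zero and $U'=-1$, contrary to (4.4).
2. Suppose that $t\ge1$ and no current block is open. Then $t\ge2$, since otherwise $\{1\}$ is current. Thus $U'=1$ and (4.5) is nonpositive, contrary to (4.4).
3. Suppose that $1\le t<M$ and the current blocks are open. For $2^h\le t$, let $I_h$ be the level-$h$ block ending at $2^h\lfloor t/2^h\rfloor$. These blocks are live, $I_0$ is open, and $I_h\to I_{h+1}$. Moreover $I_h\to I$ for every live $I$ of level $h$. Hence all live blocks are open, and (4.5) equals $\sum_j\theta'(t-j)=\psi(t-1)$. The expression inside (4.4) is then $-1$, again a contradiction.

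It follows that $t\ge M$ and some current block is open. Then $\{M\}$ is current and open, so $x_{\{M\}}\ge1/2$. $\square$

## 4.7 Proof of Theorem 3.2

### 4.7.1 Upper Bounds

Apply Theorem 3.1 with $\delta=\varepsilon/21$ and $T=\tau\lceil\Delta/(\tau\delta^2)\rceil$. The output satisfies $\mathbb E\|\nabla F\|^2\le141\delta^2<\varepsilon^2/3$, so Markov's inequality gives the required success probability. Since $\ell\le C\Lambda$ and $\kappa\le Cd\Lambda$, the number of gradient evaluations is at most
$$C\ell\,(\tau^2+\tau\Delta/\delta^2)\le C\Lambda^2\Psi.$$
Forward differences with spacing $2\zeta/\sqrt d$ compute each gradient to accuracy $\zeta$ from $d+1$ values. This gives the bound on $Q_0$.

### 4.7.2 Two Hard Instances

We choose large absolute constants in the order $C_1,C_2,C_3,C_4,C_0$. Set
$$R=\sqrt d+\varepsilon,\qquad r=C_1\Lambda R,\qquad n=\lfloor d/(50\Lambda)\rfloor,\qquad B=(400C_1)^2\Lambda^4.$$
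Let $k$ be the least odd integer that is at least $C_2B\Lambda$, and put $\gamma=C_3k^{5/2}\sqrt n\,\varepsilon/R$. We have $n\ge d/(100\Lambda)\ge C_0\Lambda/100$. Hence $n\ge3000$ and $k\le100Bn$.

Both instances have the form
$$f(z)=P(z)+\frac{4\varepsilon r}c\,\widetilde G(\Pi z/r),\qquad \widetilde G=G+\mathcal N.$$
Here $\Pi$ has orthonormal rows, and $P$ is a nonnegative quadratic form with $\|\nabla^2P\|\le1/2$ and $\partial_{ii}P=1/4$. The point $\lambda_0=(0,2\cdot\mathbf 1)$ minimizes the variational objective $F_P$ of $P$ alone. The pairs $(v_j,H_j)$ are independent and distributed as in Lemma 3.4, and $N_j,Y_j$ are the associated functions.

**Instance I (one key).** Let $M=1$, let $\Pi$ select the first $n$ coordinates, and put
$$P=\|z\|^2/8,\qquad G=-\omega\,x_{v_1},\qquad \mathcal N=-N_1/\gamma.$$
Thus $\widetilde G=-\omega Y_1$.

**Instance II (a chain).** This instance is used only when $\Delta\ge C_4\varepsilon r$. Let $M=2^K$ be the largest power of two not exceeding $\Delta/(C_4\varepsilon r)$. Then $K+1\le3\Lambda$, so $d'=1+8(K+1)n$ is at most $d/2$. Put
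$$(\Pi z)_i=\frac{z_{2i-1}-z_{2i}}{\sqrt2}\quad(i\le d'),\qquad P=\frac18\sum_{i\le d'}(z_{2i-1}+z_{2i})^2+\frac18\sum_{i>2d'}z_i^2.$$
Note that $\Pi\nabla P=0$. Let $G$ be the function (3.1), and let
$$\mathcal N=-\frac{16c}\gamma\sum_{j=1}^M\chi_{\{j-1\}}\chi_{\{j\}}\,b_{\{j-1\}}\,N_j(p_{\{j\}}).$$
In other words, $\widetilde G$ arises from $G$ by replacing $u_{\{j\}}$ with $\omega\,(1+Y_j)$ in each forward rule.

### 4.7.3 Properties of the Instances

In this subsection we assume that the conclusions of Lemma 3.3 hold for every $j$. This has probability at least $1-2Me^{-n}\ge0.99$.

**Smoothness.** At each point, a bounded number of terms of $\mathcal N$ contribute. For large $C_3$,
$$|\mathcal N|,\ \|\nabla\mathcal N\|,\ \|\nabla^2\mathcal N\|\le cR/(8\varepsilon).\tag{4.6}$$
Also $\|\nabla^2G\|\le C\Lambda$. For large $C_1$, it follows that $\|\nabla^2(f-P)\|\le1/8$. Thus $\nabla f$ is $1$-Lipschitz and $\partial_{ii}f\in[1/8,3/8]$.

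In both instances $f\ge a\|z\|_1-b$ for some $a,b>0$; for Instance II this uses Lemma 3.5(a). Hence $e^{-f}$ is integrable. Moreover $F$ has compact sublevel sets, so it has a minimizer $\lambda_*$.

**Scales at stationary points.** Call $\lambda$ *regular* if $\sum_i(s_i^2/64+s_i^{-2})\le R^2$. Gaussian integration by parts gives $\partial_{s_i}F=h_is_i-1/s_i$, where $h_i=\mathbb E\,\partial_{ii}f\in[1/8,3/8]$. Squaring,
$$s_i^2/64+s_i^{-2}\le(\partial_{s_i}F)^2+3/4.$$
Every $\varepsilon$-stationary point, including $\lambda_*$, is therefore regular. The point $\lambda_0$ is regular as well.

**Averaging.** Let $\lambda$ be regular, and put $X=\Pi(m+s\odot\xi)/r$ and $\bar X=\Pi m/r$. The coordinates of $X$ are independent Gaussians. Their standard deviations satisfy
$$\|\sigma\|\le8R/r\le1,\qquad \sum_i\sigma_i^{-2}\le r^2R^2.$$
We claim that
$$\|\mathbb E\nabla\widetilde G(X)-\nabla G(\bar X)\|\le c/2,\qquad |\mathbb E\mathcal N(X)|\le\begin{cases}1&\text{if }\varepsilon\ge\sqrt d,\\ \varepsilon/r&\text{if }\varepsilon<\sqrt d.\end{cases}\tag{4.7}$$
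For large $C_1$, we have $\|\mathbb E\nabla G(X)-\nabla G(\bar X)\|\le C\Lambda\|\sigma\|\le c/4$. If $\varepsilon\ge\sqrt d$, the bound in (4.6) is at most $c/4$, and (4.7) follows.

Suppose that $\varepsilon<\sqrt d$. Then $r^2R^2\le Bn^2$, so Lemma 3.3(b) applies to each register. In each term of $\mathcal N$, the cofactor of $N_j$ is bounded and depends only on other coordinates. By independence, the function $\Phi(\mu)=\mathbb E\mathcal N(\mu+\sigma\odot\xi)$ satisfies
$$\sup|\Phi|\le M(R/\varepsilon)\,e^{-C_2\Lambda/1600},\qquad \sup\|\nabla^2\Phi\|\le R/\varepsilon.$$
Taylor's formula gives $\|\nabla\Phi\|\le2(\sup|\Phi|\cdot\sup\|\nabla^2\Phi\|)^{1/2}$. Each of $M$, $R/\varepsilon$ and $r/\varepsilon$ is at most $e^{C\Lambda}$. A large $C_2$ therefore gives $\|\nabla\Phi\|\le c/4$ and $|\Phi|\le\varepsilon/r$, which proves (4.7).

**The gap.** In Instance I, $F_P$ is $1/4$-strongly convex, and the contribution of $G$ to $F$ is $C\varepsilon$-Lipschitz in $\lambda$. If $\varepsilon\ge\sqrt d$, the contribution of $\mathcal N$ is also $C\varepsilon$-Lipschitz, by (4.6). Otherwise, by (4.7), its absolute value is at most $C\varepsilon^2$ at both $\lambda_0$ and $\lambda_*$. In either case,
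$$F(\lambda_0)-F(\lambda_*)\le\max_{u\ge0}(C\varepsilon u-u^2/8)+C\varepsilon^2\le C_0\varepsilon^2\le\Delta.$$

In Instance II, we have $\mathbb EG(X)\le G(0)+C\Lambda\|\sigma\|^2\le C$ at $\lambda_0$, while $G\ge-CM$ everywhere. By (4.7), the gap is at most $C\varepsilon rM$. This is at most $\Delta$ for large $C_4$.

Both instances therefore belong to the class of Section 2.1.3.

**Stationary points reveal the last key.** Let $\lambda$ be $\varepsilon$-stationary. In Instance II, $\Pi\nabla_mF=(4\varepsilon/c)\,\mathbb E\nabla\widetilde G(X)$. By (4.7), $\|\nabla G(\bar X)\|\le3c/4$. Lemma 3.5(b) gives
$$x_{\{M\}}\ge1/2\quad\text{at }\bar X.\tag{4.8}$$

In Instance I, (4.7) gives $\|\Pi m/4+(4\varepsilon/c)\nabla G(\bar X)\|\le3\varepsilon$. Here the first two derivatives of $G$ are bounded by absolute constants, and $\nabla G(0)=-v_1$. Hence $\|\bar X\|\le C\varepsilon/r$, and $\|\nabla G(\bar X)+v_1\|\le c/4$ for large $C_1$. It follows that $\|c\,\Pi m/(16\varepsilon)-v_1\|\le c\le1/4$, so
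$$\langle v_1,\ \Pi m/\|\Pi m\|\rangle\ge1/2.\tag{4.9}$$

### 4.7.4 Counting Queries

Consider an algorithm that solves the problem with $Q$ queries of either type. Extend it arbitrarily to answers that no admissible $f$ produces, and pad it to make exactly $Q$ queries. On each random instance, its output satisfies (4.8) or (4.9), respectively, with probability at least $\frac23\cdot0.99>0.6$. Let $A$ be as in Lemma 3.4.

In Instance I, a query to $f$ is answered by one query to $Y_1$. Lemma 3.4 and (4.9) give $Q>A$. In particular $Q\ge1$.

For Instance II, suppose for a contradiction that $Q+1\le MA/2$. Fix the algorithm's randomness, and regard the mean of its output as query number $Q+1$.

Say that $z$ *hits key $j$* if $x_I\ge1/8$ at $\Pi z/r$ for some block with $j_I=j$. Let $f_j$ be obtained from $f$ by replacing $a_I$ and $b_I$ with zero for all blocks with $j_I\ge j$, and let $f_{M+1}=f$. The rules imply two facts.

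1. If $z$ hits no key of index at least $j$, then $f=f_j$ near $z$.
2. Given $(v_i,H_i)_{i<j}$, a query to $f_j$ can be answered with one query of the same type to $Y_j$.

The second fact holds because $\{j-1\}\to\{j\}$ is the only surviving rule whose target has $j_I\ge j$.

Define an *ideal run* with a stage counter that starts at $1$. When a query is proposed in stage $j$, advance the counter by one if the query hits key $j$. Then answer it using $f_{j'}$, where $j'$ is the updated counter.

As long as the counter is below $j$, the ideal run is determined by $(v_i,H_i)_{i<j}$. There are fewer than $2M$ blocks. By Hoeffding's inequality, the probability that some query hits a key of index greater than its stage is at most
$$2M(Q+1)\,e^{-n/128}\le0.01.$$
Here we used $M,A\le e^{C\Lambda}$ and $n\ge C_0\Lambda/100$. Outside this event, the ideal and real runs coincide by fact 1. In that case, (4.8) requires all $M$ stages to end.

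Condition on $(v_i,H_i)_{i<j}$. This determines the ideal run up to the proposal that starts stage $j$. By fact 2, the next $\lfloor A\rfloor$ proposals, with all answers taken from $f_j$, can be generated with at most $A$ queries to $Y_j$. They agree with the ideal run until stage $j$ ends.

Each proposal supplies at most $K+1$ candidate vectors $p_I/\sqrt{1+\|p_I\|^2}$ for key $j$, and $(K+1)A\le e^{n/256}$. By Lemma 3.4, stage $j$ ends within $A$ proposals with probability at most $1/8$.

If all stages end within $MA/2$ proposals in total, then at least half of them end within $A$ proposals each. By Markov's inequality, this has probability at most $1/4$. Thus (4.8) has probability at most $0.26$ for every choice of the algorithm's randomness, which is a contradiction.

We conclude that $Q+1>MA/2$, and hence $Q>MA/4$. Together the two instances give, for every $\Delta\ge C_0\varepsilon^2$,
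$$Q\ge\frac AC\Big(1+\frac\Delta{\varepsilon r}\Big)\ge\frac{n}{Cw\,k^5\Lambda}\Big(\frac{R^2}{\varepsilon^2}+\frac{\Delta R}{\varepsilon^3}\Big)\ge\frac nw\cdot\frac{\Psi}{C\Lambda^{26}},$$
because $k\le C\Lambda^5$. For first-order queries $n/w\ge1/2$. For value queries $n/w\ge d/(100\Lambda)$. This proves both lower bounds. $\square$

# Chapter 5. Conclusion and Future Work

With restarts and a collapse step, the multi-level estimator finds a stationary diagonal Gaussian approximation for every smooth model with a finite objective gap. In the range of Theorem 3.2, its cost is optimal up to logarithms in the dimension, the smoothness, the gap and the accuracy. This holds for both gradient queries and value queries. RQMC, importance sampling and control variates built from such queries can therefore improve the worst case by at most logarithmic factors.

Three questions remain. We have not optimized the powers of $\Lambda$, and the power in the lower bound is large. The lower bound does not cover dimensions below $C_0\Lambda^2$, where quadrature may help. Finally, we have not determined the dimension dependence for Gaussians with full covariance.
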